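\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,fullpage}

\numberwithin{equation}{section}
\newtheorem{theo}{Theorem}[section]
\newtheorem{prop}[theo]{Proposition}
\newtheorem{cor}[theo]{Corollary}
\newtheorem{lem}[theo]{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\B}{\mathbf{B}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ins}{\mathrm{in}}
\newcommand{\out}{\mathrm{out}}
\newcommand{\wt}{\widetilde}

\title{One path of a multifractional Brownian motion does not determine\\ the minimum of its Hurst function, but two paths do}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how many sample paths are needed to recover a continuous Hurst function $h$ of a multifractional Brownian motion, or merely its minimum $h_{\min}$. The answer is two. We show that no estimator based on one path is consistent, even if the entire path is observed and no uniformity in $h$ is required. For $\eta$-H\"older functions with $\eta\ge 1/2$, identifiability is lost exactly when $h_{\min}$ is allowed to exceed $\eta$. In contrast, we construct from two independent, discretely observed paths an estimator which converges almost surely, uniformly in time, for every continuous $h$.
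\end{abstract}

\noindent{\bf Keywords:} consistency, Hurst function, identifiability, multifractional Brownian motion, wavelets

\section{Introduction}

Fractional Brownian motion is the basic Gaussian model for signals of prescribed roughness. Its Hurst index is constant in time, and multifractional Brownian motion (mBm) was introduced in \cite{PL,BJR} in order to let it vary. Consider the continuous version of the fractional Brownian field
\begin{equation}\label{field}
\B(t,x):=\frac1{c_x}\int_\R\frac{e^{\ii t\omega}-1}{|\omega|^{x+1/2}}\,W(d\omega),
\qquad c_x^2:=\frac{2\pi}{\Gamma(2x+1)\sin(\pi x)},
\end{equation}
where $t\in[0,1]$, $x\in(0,1)$ and $W$ is the Fourier transform of a real white noise. A \emph{Hurst function} is a continuous map $h:[0,1]\to(0,1)$, and the associated mBm is $B^h_t:=\B(t,h(t))$. We write $h_{\min}$ and $h_{\max}$ for the extreme values of $h$.

The statistical theory of this process has been developed under the assumption
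\begin{equation}\label{standing}
h\in C^\eta([0,1])\qquad\text{for some }\eta>h_{\max}.
\end{equation}
Local estimators of $h$ were studied by Benassi, Cohen and Istas \cite{BCI}, Coeurjolly \cite{Co}, and Bardet and Surgailis \cite{BS}. Shen and Hsing \cite{SH} obtained minimax rates for smooth $h$. Lebovits and Podolskij \cite{LP} turned to the parameter $h_{\min}$, which under \eqref{standing} is the global regularity of the path. They proved that a ratio of global quadratic variations yields a consistent estimator when $h$ is of class $C^2$ and behaves regularly near its minimizers. Recently, Mies and Wilkens \cite{MW} removed \eqref{standing} for a different process, the It\^o-mBm. They asked whether the difficulties caused by rough Hurst functions in the classical model are intrinsic or can be overcome by better procedures.

Without \eqref{standing}, the roughness of $h$ itself enters the regularity of the path \cite{He,Ay,Ba}, so the usual estimators may measure the wrong quantity. This does not show that $h$ is lost. A rough $h$ leaves a strong imprint on the path, and distinct Hurst functions always give mutually singular laws (Remark \ref{singular}).

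In this paper we prove that $h$ is nevertheless lost: \emph{there is no Borel functional $\vartheta$ such that $\vartheta(B^h)=h_{\min}$ almost surely for every Hurst function $h$.} This already fails in arbitrarily small $C^\eta$-neighbourhoods of two smooth functions, provided their values exceed $\max\{\eta,1/2\}$ and they equal the same constant near the origin. For $\eta\geq1/2$ the threshold is sharp, and $h_{\min}$ can be estimated from one path precisely in the range where it is guaranteed to be the global regularity. We then prove that \emph{a second independent path removes the obstruction completely}: it allows one to estimate every continuous Hurst function. To our knowledge, these are the first non-identifiability theorem for mBm and the first consistency theorem from a fixed number of paths that requires no H\"older condition.

Section 2 treats the regular case and states the main results. Section 3 contains the proofs.

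\section{Background and main results}

We denote by $P_h$ the law of $B^h$ on $C([0,1])$. For a probability measure $\pi$ on the set of Hurst functions we put $P_\pi:=\int P_h\,\pi(dh)$. For $\eta\in(0,1)$, the norm $\|u\|_\eta$ is the sum of $\|u\|_\infty$ and the $\eta$-H\"older constant of $u$. A \emph{one-path estimator} is any sequence of Borel maps $\vartheta_n:C([0,1])\to\R$. It is \emph{consistent at $h$} if $\vartheta_n(B^h)\to h_{\min}$ in probability.

\subsection{Estimation of $h_{\min}$ when it is the global regularity}

Consistency alone needs neither the full strength of \eqref{standing} nor a condition on the minimizers of $h$. We record the following elementary complement to \cite{LP} in order to locate the threshold.

\begin{prop}\label{easy}
If $h\in C^\eta([0,1])$ and $h_{\min}\le\eta<1$, then
\[
-\frac1{\ln n}\,\ln\max_{1\le i\le n}\big|B^h_{i/n}-B^h_{(i-1)/n}\big|\longrightarrow h_{\min}\qquad\text{almost surely.}
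\]
\end{prop}

\subsection{Non-identifiability from one path}

Our main result shows that, beyond this range, very different Hurst functions can account for the same paths.

\begin{theo}\label{main}
Let $\eta,a\in(0,1)$. Let $f_0,f_1\in C^\infty([0,1])$ take values in $(\max\{\eta,1/2\},1)$, and assume that both equal the same constant $H$ on $[0,a]$. Then
\[
p:=\PP\big(\partial_x\B(t,f_0(t))\neq0\text{ for all }t\in[a,1]\big)>0 .
\]
Moreover, for all $\delta,\epsilon>0$ there exist probability measures $\pi_0$ and $\pi_1$, carried by the Hurst functions with $\|h-f_0\|_\eta\le\delta$ and $\|h-f_1\|_\eta\le\delta$ respectively, such that for every Borel set $A\subset C([0,1])$
\begin{equation}\label{overlap}
P_{\pi_1}(A)=1\quad\Longrightarrow\quad P_{\pi_0}(A)\ge p-\epsilon .
\end{equation}
\end{theo}

Thus no property of the path holds almost surely for all $h$ near $f_1$ and fails almost surely for all $h$ near $f_0$. This rules out consistent estimation of $h(t)$ for $t>0$, of $h_{\max}$ and of $\int_0^1h$. For the minimum we obtain the following statement.

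\begin{cor}\label{threshold}
\begin{itemize}
\item[(i)] Let $\eta\in[1/2,1)$ and $\overline H\in(0,1)$. A one-path estimator which is consistent at every Hurst function $h\in C^\eta([0,1])$ with $h_{\min}\le\overline H$ exists if and only if $\overline H\le\eta$.
\item[(ii)] Let $\eta\in(0,1)$, $\max\{\eta,1/2\}<H'<H<1$ and $\delta>0$. If $(\vartheta_n)$ is consistent at every Hurst function $h\in C^\eta([0,1])$ with $|h_{\min}-H'|\le\delta$, then
\[
\lim_{n\to\infty}\ \sup_{\|h-H\|_\eta\le\delta}P_h\big(|\vartheta_n-H'|\le2\delta\big)=1 .
\]
\end{itemize}
\end{cor}

By (ii), the failure is not confined to rare events. An estimator which is correct whenever $h_{\min}$ is close to $0.6$ must also return about $0.6$, with probability close to one, for some functions $h$ that are arbitrarily close to the constant $0.9$.

\begin{rem}
A perturbation $\Delta$ of $h$ changes the path by approximately $D\Delta$, where $D(t)=\partial_x\B(t,h(t))$. If $D$ were deterministic, a Gaussian $\Delta$ could compensate any difference in the small-scale variances of the field. This is how a rough mean hides the variance in regression \cite{WBCL}. Here, however, the prior must be independent of $\B$, while the fine scales of the path reveal their variances with ever greater precision. We therefore make the local covariance matrices $\Sigma$ of $\Delta$ random, with a law that is almost invariant under $\Sigma\mapsto R^2\Sigma+E$ for the relevant H\"older functions $R$ and $E$. This law is a cascade in the affine group, in the spirit of the quasi-invariant measures on loop groups of \cite{MM}. \qed
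\end{rem}

\begin{rem}
Some condition at the origin is necessary, because $\ln|B^h_t|/\ln t\to h(0)$ in probability as $t\to0$. The bound $1/2$ is used to absorb $2^j$ errors of relative size about $2^{-j\eta}$ at each scale $2^{-j}$. Our argument does not decide the one-path problem in the range $\eta<h_{\min}\le1/2$. \qed
\end{rem}

\subsection{Estimation from two paths}

Let $X$ and $Y$ be independent copies of $B^h$, observed at the times $i/n$. On a short time interval the point $(X_t,Y_t)$ stays close to an analytic plane curve, namely the pair of fields at a frozen time, viewed as a function of $x$. Oscillations of $h$ move the point along this curve, whereas the value of $h$ governs its distance from the curve.

Put $d:=\lceil(\ln n)^2\rceil$ and $M:=\lceil(\ln n)^4\rceil$. Let $\mathcal C_n$ be the set of polynomial maps $\gamma:[-1,1]\to\R^2$ of degree at most $d$ with $\sup|\gamma|\le n$. For the blocks $I_l:=\{lM+1,\dots,(l+1)M\}$, $1\le l\le\lfloor n/M\rfloor-1$, define
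\begin{equation}\label{estimator}
\rho_l:=\inf_{\gamma\in\mathcal C_n}\ \max_{i\in I_l}\ \operatorname{dist}\big((X_{i/n},Y_{i/n}),\gamma([-1,1])\big),
\qquad \widehat h_n(t):=-\frac{\ln\rho_{l(t)}}{\ln n},
\end{equation}
where $I_{l(t)}$ is a block nearest to $nt$. No information about $h$ is used.

\begin{theo}\label{two}
For every continuous $h:[0,1]\to(0,1)$, almost surely for all large $n$,
\[
\sup_{t\in[0,1]}|\widehat h_n(t)-h(t)|\le\sup_{|t-s|\le2M/n}|h(t)-h(s)|+\frac{5\ln\ln n}{\ln n}.
\]
In particular, $\min_t\widehat h_n(t)\to h_{\min}$ almost surely.
\end{theo}

\begin{rem}\label{singular}
If $h\ne h'$, Theorem \ref{two} gives $P_h\otimes P_h\perp P_{h'}\otimes P_{h'}$. Two Gaussian measures are either equivalent or singular, so $P_h\perp P_{h'}$. Hence no comparison of two fixed Hurst functions could prove Theorem \ref{main}. \qed
\end{rem}

\section{Proofs}

The letter $C$ stands for positive constants whose value may vary. The letter $J$ denotes a compact subinterval of $(0,1)$ with nonempty interior, and $C^m$-norms of functions of $(t,x)$ are taken on $[0,1]\times J$.

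\subsection{Preliminary estimates}

We use the wavelet expansion of the field; see \cite{BJR,AT}. Let $\mathcal L$ be the real Hilbert space of functions $w\in L^2(\R;\mathbb C)$ with $w(-\omega)=\overline{w(\omega)}$. Let $B^w(t,x)$ be given by \eqref{field} with $w(\omega)\,d\omega$ in place of $W(d\omega)$. Take a Meyer wavelet $\psi$ with unitary Fourier transform $\widehat\psi\in C_c^\infty(\R\setminus\{0\})$, and set
\[
\Psi(u,x):=\frac1{c_x}\int_\R e^{\ii u\omega}|\omega|^{-x-1/2}\widehat\psi(\omega)\,d\omega,\qquad
\Psi_{jk}(t,x):=2^{-jx}\Psi(2^jt-k,x).
\]
Expanding $W$ in the orthonormal basis $(\widehat\psi_{jk})$ of $\mathcal L$ gives
\begin{equation}\label{series}
\B(t,x)=\sum_{j,k\in\Z}W_{jk}\big(\Psi_{jk}(t,x)-\Psi_{jk}(0,x)\big)
\end{equation}
with independent standard normal variables $W_{jk}$. The function $c_x\Psi(u,x)$ is entire in $x$, and it is a Schwartz function of $u$ locally uniformly in $x$. By Cauchy's estimates, for all $r,\lambda\ge0$,
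\begin{equation}\label{theta}
c_x\Psi(u,x)=\sum_{m\ge0}x^m\Theta_m(u),\qquad|\Theta_m^{(r)}(u)|\le C_{r,\lambda}4^{-m}(1+|u|)^{-\lambda}.
\end{equation}

The events $\mathcal E_K:=\{|W_{jk}|\le K\sqrt{\ln(3+|j|+|k|)}\text{ for all }j,k\}$ satisfy $\PP(\mathcal E_K)\to1$ as $K\to\infty$. On $\mathcal E_K$ we have $|W_{jk}|\le C\sqrt{j+1}\,(1+|2^jt-k|)$ for $j\ge0$ and $t\in[0,1]$. Therefore
\begin{equation}\label{basic}
|W_{jk}\,\partial_t^r\partial_x^m\Psi_{jk}(t,x)|\le C_{r,m,\lambda}(j+1)^{m+1/2}\,2^{j(r-\operatorname{Re}x)}(1+|2^jt-k|)^{-\lambda}
\end{equation}
for $x$ in a complex neighbourhood of $J$. By the mean value theorem, a level $j<0$ contributes $O(|j|^C2^{j(1-\operatorname{Re}x)})$ to \eqref{series} and to each of its derivatives. Summing over $j$, we see that on $\mathcal E_K$ the functions $\B(t,\cdot)$ are holomorphic and uniformly bounded on a fixed neighbourhood of $J$, and that
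\begin{equation}\label{modulus}
|\B(t,x)-\B(s,x)|\le C|t-s|^x\sqrt{\ln(2/|t-s|)},\qquad x\in J .
\end{equation}

We also need a lower bound that involves no regularity of $h$.

\begin{lem}\label{lnd}
There is $c=c(J)>0$ such that, for every block $I=I_l$, all $x_i\in J$ and all $\alpha_i\in\R$,
\[
\operatorname{var}\Big(\sum_{i\in I}\alpha_i\B(i/n,x_i)\Big)\ge c^2\sum_{i\in I}\alpha_i^2n^{-2x_i}.
\]
\end{lem}

\begin{proof}
Fix a nonzero $\phi\in C_c^\infty(\R\setminus\{0\})$ with $0\le\phi\le1$, and let $R\ge1$. Put $v_i:=\alpha_i(Rn)^{-x_i}/c_{x_i}$ and
\[
S_1(u):=\sum_iv_ie^{\ii Riu}|u|^{-x_i-1/2},\qquad S_0(u):=\sum_iv_i|u|^{-x_i-1/2}.
\]
The substitution $\omega=Rnu$ shows that the variance is at least $\|S_1\|^2-2|\langle S_1,S_0\rangle|$, computed in $L^2(\phi\,du)$. Integrating the oscillatory terms twice by parts, and using $i\ge M$, we get
\[
\|S_1\|^2\ge(C^{-1}-CR^{-2})\sum_iv_i^2,\qquad
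|\langle S_1,S_0\rangle|\le\frac{C}{(RM)^2}\Big(\sum_i|v_i|\Big)^2\le\frac C{R^2}\sum_iv_i^2 .
\]
It remains to take for $R$ a large constant.
\end{proof}

Consequently, if $h$ takes values in $J$, then
\begin{equation}\label{split}
(B^h_{i/n})_{i\in I_l}\overset{d}{=}(X_i'+\sigma_l\zeta_i)_{i\in I_l},\qquad\sigma_l:=c\,n^{-\max_{i\in I_l}h(i/n)},
\end{equation}
where the $\zeta_i$ are independent standard normal variables, independent of the Gaussian vector $X'$.

\subsection{Proof of Proposition \ref{easy}}

On $\mathcal E_K$, \eqref{modulus} and the boundedness of $\partial_x\B$ show that all increments are at most $Cn^{-h_{\min}}\sqrt{\ln n}+Cn^{-\eta}\le Cn^{-h_{\min}}\sqrt{\ln n}$. For a block nearest to $nt_0$, where $h(t_0)=h_{\min}$, H\"older continuity gives $\sigma_l\ge C^{-1}n^{-h_{\min}}$. By \eqref{split}, the probability that $\lfloor M/2\rfloor$ increments over disjoint pairs of this block are all at most $\sigma_l$ in absolute value does not exceed $\PP(|\zeta_1-\zeta_2|\le1)^{\lfloor M/2\rfloor}$. This is summable in $n$, and the Borel--Cantelli lemma completes the proof. \qed

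\subsection{Proof of Theorem \ref{main}}

Since $\|\cdot\|_\eta$ increases with $\eta$, we may assume that $\eta>1/2$. After decreasing $\delta$, we choose $J\subset(\eta,1)$ containing the $\delta$-neighbourhoods of the ranges of $f_0$ and $f_1$. We fix $\beta$ and $\kappa$ such that
\begin{equation}\label{beta}
\eta<\beta<\min\{\min J,\ 2\eta-1/2\},\qquad\kappa:=\min J-\beta\in(0,1/2).
\end{equation}
It suffices to prove \eqref{overlap} with $9\epsilon$ in place of $\epsilon$, for small $\epsilon$. We will condition on part of the coefficients $W_{jk}$, and show that both priors then produce nearly the same law $Q$.

\subsubsection{Two lemmas}

By the Cameron--Martin theorem, $\B+B^w$ and $\B$ have equivalent laws for every $w\in\mathcal L$. The first lemma supplies the shifts that we need. Its second part is a nonlocal approximation property of the same kind as in \cite{DSV}.

\begin{lem}\label{cm}
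\begin{itemize}
\item[(i)] If $u\in C^{10}([0,a])$ and $u(0)=0$, there is $w\in\mathcal L$ with $B^w(\cdot,H)=u$ on $[0,a]$ and $\|w\|_{L^2}+\|B^w\|_{C^6}\le C\|u\|_{C^{10}}$.
\item[(ii)] For $f\in\{f_0,f_1\}$ and $L>0$, there is $F=B^w$, $w\in\mathcal L$, such that $F(\cdot,H)=0$ on $[0,a]$ and $\|F-Lt(x-f(t))\|_{C^6}\le1$.
\end{itemize}
\end{lem}

\begin{proof}
(i) Extend $u$ to a function in $C_c^{10}((-1,2))$ of comparable norm, and write it as $\int e^{\ii t\omega}v(\omega)\,d\omega$. Then $|v(\omega)|\le C\|u\|_{C^{10}}(1+|\omega|)^{-10}$, and $w:=c_H|\omega|^{H+1/2}v$ has the stated properties.

(ii) Let $\mu$ be a continuous linear functional on $C^{10}([0,1]\times J)$ which annihilates $B^w$ for all $w\in\mathcal L\cap C_c^\infty(\R\setminus\{0\})$. Then $\mu(c_x^{-1}(e^{\ii t\omega}-1)\omega^{-x})=0$ for all $\omega>0$. Setting $\omega=e^z$, we find that the entire function
\[
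z\mapsto\sum_{m\ge1}\frac{\ii^m}{m!}\,\mu\big(c_x^{-1}t^me^{(m-x)z}\big)
\]
vanishes on $\R$, hence everywhere. Integrating along the imaginary axis against the Fourier transform of $\phi\in C_c^\infty(\R)$ gives
\[
\sum_{m\ge1}\frac{\ii^m}{m!}\,\mu\big(c_x^{-1}t^m\phi(m-x)\big)=0 .
\]
The compact sets $m-J$ are disjoint, so suitable choices of $\phi$ yield $\mu(t^mx^l)=0$ for all $m\ge1$ and $l\ge0$. By polynomial approximation, $\mu$ annihilates $Lt(x-f(t))$. The Hahn--Banach theorem shows that this function is a $C^{10}$-limit of functions $B^w$. It vanishes on $[0,a]\times\{H\}$, so by (i) a small correction makes the approximants vanish there too.
\end{proof}

Take $f=f_0$ in (ii). Then $\partial_xF\ge La-1$ on $[a,1]\times J$, so for large $L$ the function $\partial_x(\B+F)$ has no zero there with positive probability. By equivalence of laws, $p>0$.

Let $\varrho(u):=\cos^2(\pi u/2)\mathbf 1_{[-1,1]}(u)$, which is a probability density. Distances between laws are always in total variation.

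\begin{lem}\label{tv}
\begin{itemize}
\item[(i)] If $U$ has finitely many independent coordinates with density $\varrho$, and $v$ is a fixed vector of Euclidean norm $|v|$, then the laws of $U+v$ and $U$ are within $2|v|$.
\item[(ii)] Let $(Y_m)$ be adapted to a filtration $(\mathcal F_m)$. If the conditional law of $Y_m$ given $\mathcal F_{m-1}$ is always within $\epsilon_m$ of a fixed law $\mu_m$, then the law of $(Y_m)$ is within $\sum_m\epsilon_m$ of $\bigotimes_m\mu_m$.
\end{itemize}
\end{lem}

\begin{proof}
We have $\|\sqrt{\varrho(\cdot-s)}-\sqrt\varrho\|_{L^2}\le\pi|s|/2$. The Hellinger distance dominates total variation and its square is subadditive over products, which gives (i). For (ii), replace the conditional laws by the $\mu_m$ one at a time, and let the number of coordinates tend to infinity.
\end{proof}

\subsubsection{Decomposition of the field}

Choose $K$ and $d_0>0$ such that
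\[
\PP(\mathcal E_K)\ge1-\epsilon,\qquad\PP\Big(\min_{t\in[a,1]}|\partial_x\B(t,f_0(t))|\ge2d_0\Big)\ge p-\epsilon .
\]
Let $N$ be a large integer. \emph{It is chosen last, and no constant $C$ depends on it.} Call a pair $(j,k)$ \emph{inner} if
\[
j>N\qquad\text{and}\qquad k\in\mathcal K_j:=\{k\in\Z:\ 2^ja+2^{\kappa j}\le k\le2^{j+1}\},
\]
and \emph{outer} otherwise. This splits the coefficients into independent families $W^\ins$ and $W^\out$, and accordingly $\mathcal E_K=\mathcal E^\ins\cap\mathcal E^\out$.

We first remove the influence of $W^\ins$ on $[0,a]\times\{H\}$. For an inner pair and $t\le a$ we have $|2^jt-k|\ge2^{\kappa j}$. Hence $\Psi_{jk}(\cdot,H)-\Psi_{jk}(0,H)$ has norm at most $C2^{-10j}$ in $C^{10}([0,a])$. Let $w_{jk}$ be associated with this function by Lemma \ref{cm}(i), and set
\[
\wt\B:=\B-\sum_{(j,k)\text{ inner}}W_{jk}B^{w_{jk}} .
\]
The coefficients of $\wt\B$ are obtained from those of $\B$ by applying $\mathrm{Id}-S$, where $S$ maps $\widehat\psi_{jk}$ to $w_{jk}$ for inner pairs and to $0$ otherwise. Their covariance is therefore the identity plus an operator whose Hilbert--Schmidt norm tends to $0$ as $N\to\infty$. If the eigenvalues $\lambda_m$ of this operator satisfy $|\lambda_m|\le1/2$, the two Gaussian laws are equivalent by the Feldman--H\'ajek theorem \cite{Bo}, and their relative entropy is $\frac12\sum(\lambda_m-\ln(1+\lambda_m))\le\sum\lambda_m^2$. By Pinsker's inequality, for large $N$,
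\begin{equation}\label{fh}
\text{the laws of $\wt\B$ and $\B$ are equivalent and within $\epsilon$ of each other.}
\end{equation}

We write $\wt\B=\Phi^\circ+\sum_{j>N}G_j$ with $G_j:=G_j^\out+G_j^\ins+G_j^{\rm rem}$, where
\begin{gather*}
G_j^\out:=\sum_{k\notin\mathcal K_j}W_{jk}\Psi_{jk},\qquad
G_j^\ins:=\sum_{k\in\mathcal K_j}W_{jk}\Psi_{jk},\qquad
G_j^{\rm rem}:=-\sum_{k\in\mathcal K_j}W_{jk}\big(\Psi_{jk}(0,x)+B^{w_{jk}}\big),\\
\Phi^\circ(t,x):=\sum_{j\le N}\sum_kW_{jk}\big(\Psi_{jk}(t,x)-\Psi_{jk}(0,x)\big)-\sum_{j>N}G_j^\out(0,x).
\end{gather*}
On $\mathcal E^\ins$ we have $\|G_j^{\rm rem}\|_{C^6}\le C4^{-j}$. By construction,
\begin{equation}\label{left}
G_j(t,H)=G_j^\out(t,H)\qquad\text{for }t\le a .
\end{equation}
The functions
\[
X^\circ(t):=\Phi^\circ(t,f_0(t))+\sum_{j>N}G_j^\out(t,H),\qquad D^\circ(t):=\partial_x\Phi^\circ(t,f_0(t))
\]
and the event $\mathcal O:=\mathcal E^\out\cap\{\min_{[a,1]}|D^\circ|\ge d_0\}$ depend only on $W^\out$. Since $|\partial_x\B-\partial_x\Phi^\circ|\le C2^{-N\eta}$ on $\mathcal E_K$, we have $\PP(\mathcal O)\ge p-2\epsilon$ for large $N$.

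Call a function $\Phi(t,x)$ \emph{$j$-regular} if
\begin{equation}\label{regular}
\sup_{x\in J}\|\partial_x^m\Phi(\cdot,x)\|_\eta\le C,\qquad\|\partial_t^r\partial_x^m\Phi\|_\infty\le C2^{j(r-\eta)}\qquad(0\le m\le4,\ r=1,2).
\end{equation}
By \eqref{basic} and $\min J>\eta$, the function $\Phi^\circ+\sum_{N<i\le j}G_i$ is $j$-regular for every $j\ge N$, provided the coefficients that it involves obey the bounds defining $\mathcal E_K$.

Let $T_j:=\{a+(1-a)k2^{-j}:0\le k\le2^j\}$. For a continuous function $u$ on $[a,1]$ which is $C^2$ between consecutive points of $T_j$, put
\[
[u]_{(j)}:=2^{-j}\|u'\|_\infty+4^{-j}\|u''\|_\infty,\qquad\|u\|_{(j)}:=\|u\|_\infty+[u]_{(j)} .
\]
Then $\|uv\|_{(j)}\le2\|u\|_{(j)}\|v\|_{(j)}$ and $\|u\|_\eta\le C2^{j\eta}\|u\|_{(j)}$.

\subsubsection{Matching the coarse scales}

We treat two cases in parallel. In case 0 we put $f=f_0$ and $F=0$. In case 1 we put $f=f_1$ and take $F$ from Lemma \ref{cm}(ii), with a large $L$ chosen below independently of $N$. In both cases we set
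\[
\Phi_j:=F+\Phi^\circ+\sum_{N<i\le j}G_i,\qquad j\ge N .
\]
A \emph{starting pair} consists of deterministic functions $h_N\in C^2([a,1])$ and $q\in C^\eta([a,1])$ with
\begin{equation}\label{start}
h_N(a)=H,\qquad\|h_N-f\|_\eta\le\delta/2,\qquad[h_N]_{(N)}\le C2^{-N\eta},\qquad\|q\|_\eta\le C .
\end{equation}
Put $r_N:=\Phi_N(\cdot,h_N)-\Phi^\circ(\cdot,f_0)$. We say that the pair \emph{fits} a value of $W^\out$ if
\begin{equation}\label{fit}
\|r_N\|_{(N)}\le C4^{-N},\qquad\|q\,\partial_x\Phi_N(\cdot,h_N)-D^\circ\|_\infty\le C4^{-N}.
\end{equation}
In case 0 the pair $(f_0,1)$ fits every value, since both expressions vanish.

\begin{lem}\label{pairs}
In case 1 there is a countable family of starting pairs such that every value of $W^\out$ in $\mathcal O$ is fitted by one of them.
\end{lem}

\begin{proof}
Fix a value in $\mathcal O$ and write $F=Lt(x-f_1(t))+\varphi$. The equation $\Phi_N(t,x)=\Phi^\circ(t,f_0(t))$ reads
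\[
x=f_1(t)-\frac{\varphi(t,x)+\Phi^\circ(t,x)-\Phi^\circ(t,f_0(t))}{Lt},\qquad t\in[a,1].
\]
The numerator is $N$-regular, with a constant independent of $L$ and $N$. For large $L$ the right side is thus a contraction of $J$ with ratio at most $1/2$, and its fixed point $h_N(t)$ satisfies $\|h_N-f_1\|_\eta\le C/L\le\delta/2$. Uniqueness gives $h_N(a)=H$, and implicit differentiation gives $[h_N]_{(N)}\le C2^{-N\eta}$. Also $\partial_x\Phi_N\ge1$ on $[a,1]\times J$ for large $L$. We now fix $L$ and put $q:=D^\circ/\partial_x\Phi_N(\cdot,h_N)$. This is a starting pair for which both expressions in \eqref{fit} vanish.

The same pair fits every value of $W^\out$ for which $\Phi^\circ$ differs from the present one by at most $4^{-N}$ in $C^6$. The claim follows because $C^6([0,1]\times J)$ is separable.
\end{proof}

\subsubsection{Construction of the priors}

For $s\in T_i$, let $s^-$ be the largest point of $T_{i-1}$ not exceeding $s$. Put $i_j:=\lceil\kappa j\rceil$. Let $\xi$ be the following family of independent variables, indexed by $j>N$ and independent of $W$:
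\begin{itemize}
\item $U_j(s)$ for $s\in T_j$, and $U'_j(s)$ for $s\in T_j\setminus\{a\}$, with density $\varrho$;
\item symmetric matrices $V_{ij}(s)$ of order $j+1$, for $i_j\le i\le j$ and $s\in T_i$, whose entries on and above the diagonal are independent with density $\varrho$;
\item standard Gaussian vectors $Z_{jk}\in\R^{j+1}$, for $k\in\mathcal K_j$.
\end{itemize}
Starting from $g_i:=0$ for $i\le N$ and from $\Sigma_{i_j-1,j}:=0$, define
\begin{align}
g_j(s)&:=g_{j-1}(s^-)+j^{-2}U_j(s),&&s\in T_j,\label{g}\\
\Sigma_{ij}(s)&:=\Sigma_{i-1,j}(s^-)+e^{2g_i(s)}\Big(2\,\mathrm{Id}+\frac{V_{ij}(s)}{j+1}\Big),&&s\in T_i,\ i_j\le i\le j.\label{sigma}
\end{align}
Then $|g_j|\le1$ and $C^{-1}\mathrm{Id}\le\Sigma_{ij}\le Cj\,\mathrm{Id}$.

Let $\Lambda_{js}$, $s\in T_j$, be the piecewise linear hat functions of the grid $T_j$. For $k\in\mathcal K_j$, let $t_{jk}$ be a point of $T_j$ nearest to $k2^{-j}$, so that
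\begin{equation}\label{near}
2^j|t-t_{jk}|\le1+|2^jt-k|,\qquad t\in[a,1].
\end{equation}
Put $\theta_{jk}(t):=(1-\Lambda_{ja}(t))\big(\Theta_m(2^jt-k)\big)_{0\le m\le j}$. For a function $u$ on $[a,1]$ define
\begin{equation}\label{delta}
\Delta_j[u,\xi]:=2^{-j\beta}\sum_{k\in\mathcal K_j}u(t_{jk})\big\langle\Sigma_{jj}(t_{jk})^{1/2}Z_{jk},\theta_{jk}\big\rangle
+2^{-j\beta}\sum_{s\in T_j\setminus\{a\}}u(s)e^{g_j(s)}U'_j(s)\Lambda_{js}.
\end{equation}
This function vanishes at $a$, and we extend it by zero to $[0,a]$. The first sum will absorb $G_j^\ins$, and the second will absorb the approximation errors.

Let $\mathcal G:=\{|Z_{jk}|\le j\text{ for all inner }(j,k)\}$. Gaussian tail bounds give $\PP(\mathcal G)\ge1-\epsilon$ for large $N$. Given a starting pair, put $h_j:=h_{j-1}+\Delta_j[q,\xi]$ for $j>N$. On $\mathcal G$, \eqref{theta} yields
\begin{equation}\label{size}
\|\Delta_j[q,\xi]\|_{(j)}\le Cj^22^{-j\beta},\qquad\text{hence}\qquad\|h_j-f\|_\eta\le\delta,\quad[h_j]_{(j)}\le C2^{-j\eta}
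\end{equation}
for large $N$. So $h:=\lim_jh_j$, extended by $H$ on $[0,a]$, is a Hurst function with $\|h-f\|_\eta\le\delta$.

We let $\pi_0$ be the law of $h$ given $\mathcal G$ for the pair $(f_0,1)$. We let $\pi_1$ be a mixture, with positive weights, of the corresponding laws for the pairs of Lemma \ref{pairs}. Neither prior depends on $W$.

\subsubsection{Absorbing the inner coefficients}

For a value of $W^\out$ in $\mathcal O$, let $Q$ be the law of
\begin{equation}\label{target}
X^\circ+\sum_{j>N}\Delta_j[D^\circ,\xi].
\end{equation}
The series converges uniformly almost surely, since $|Z_{jk}|\le j$ for all but finitely many inner pairs. Note that $Q$ is the same in cases 0 and 1.

\begin{prop}\label{absorb}
Let $N$ be large. In either case, fix a value of $W^\out$ in $\mathcal O$ and a starting pair that fits it. Then, for every Borel set $A$,
\[
\Big|\PP\big(\mathcal G\cap\{(\wt\B+F)(\cdot,h(\cdot))\in A\}\ \big|\ W^\out\big)-Q(A)\Big|\le3\epsilon .
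\]
\end{prop}

\begin{proof}
We construct a family $\wt\xi=(\wt U,\wt V,\wt Z,\wt U')$, whose law is close to that of $\xi$, such that the path equals \eqref{target} with $\wt\xi$ in place of $\xi$. We proceed level by level. If one of the bounds defining $\mathcal E^\ins\cap\mathcal G$ has failed at a level below $j$, the variables of level $j$ are left unchanged. Otherwise we use the formulas of Step 1.

\medskip\noindent\emph{Step 1: the new variables.} On $[a,1]$ put
\[
D_j:=\partial_x\Phi_j(\cdot,h_j),\qquad R_j:=qD_{j-1}/D^\circ\quad(j>N),\qquad R_i:=1\quad(i\le N).
\]
By \eqref{basic}, \eqref{regular}, \eqref{size} and the chain rule,
\begin{equation}\label{dbounds}
\|D_j\|_\eta\le C,\qquad[D_j]_{(j)}\le C2^{-j\eta},\qquad\|D_j-D_{j-1}\|_\infty\le C2^{-j\eta}.
\end{equation}
Together with \eqref{fit}, which handles $i=N+1$, this gives
\begin{equation}\label{rinc}
|R_i(s)-R_{i-1}(s^-)|\le C2^{-i\eta},\qquad s\in T_i .
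\end{equation}
In particular $1/2\le R_i\le2$ on $T_i$ for large $N$. Define also the column vector
\[
b_j(t):=\frac{2^{j(\beta-x)}}{c_xD^\circ(t)}\,(1,x,\dots,x^j)^\top\quad\text{at }x=h_{j-1}(t),\qquad\text{and}\qquad E_j:=b_jb_j^\top .
\]
Since $x\ge\beta+\kappa$, every entry of $E_j$ has $\|\cdot\|_\eta$-norm at most $Cj^24^{-\kappa j}$.

Set
\[
\wt g_i:=g_i+\ln R_i,\qquad\wt\Sigma_{ij}:=R_i^2\Sigma_{ij}+E_j\quad(i_j\le i\le j),\qquad\wt\Sigma_{i_j-1,j}:=0 .
\]
These quantities satisfy the recursions \eqref{g} and \eqref{sigma} with $U$ and $V$ replaced by
\begin{align}
\wt U_j(s)&:=U_j(s)+j^2\ln\frac{R_j(s)}{R_{j-1}(s^-)},\label{newu}\\
\wt V_{ij}(s)&:=V_{ij}(s)+(j+1)e^{-2\wt g_i(s)}\,\Upsilon_{ij}(s).\label{newv}
\end{align}
Here $\Upsilon_{ij}(s):=E_j(s)$ for $i=i_j$, while for $i>i_j$
\[
\Upsilon_{ij}(s):=\big(R_i(s)^2-R_{i-1}(s^-)^2\big)\Sigma_{i-1,j}(s^-)+E_j(s)-E_j(s^-).
\]
Next, evaluating all coefficients at $t_{jk}$, put
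\begin{equation}\label{newz}
\wt Z_{jk}:=\wt\Sigma_{jj}^{-1/2}\big(R_j\Sigma_{jj}^{1/2}Z_{jk}+b_jW_{jk}\big).
\end{equation}
Finally, define recursively
\begin{align}
\wt U'_j(s)&:=U'_j(s)+\frac{2^{j\beta}e^{-\wt g_j(s)}}{D^\circ(s)}\,r_{j-1}(s),\label{newuu}\\
r_j&:=\Phi_j(\cdot,h_j)-\Phi^\circ(\cdot,f_0)-\sum_{N<i\le j}\big(G_i^\out(\cdot,H)+\Delta_i[D^\circ,\wt\xi\,]\big).\label{residual}
\end{align}
By \eqref{left} and $F(a,H)=0$, we have $r_j(a)=0$ for all $j\ge N$.

\medskip\noindent\emph{Step 2: the residuals.} We claim that, if the bounds defining $\mathcal E^\ins\cap\mathcal G$ hold up to level $j$, then
\begin{equation}\label{rbound}
\|r_j\|_\infty\le C4^{-j\eta}.
\end{equation}
Let $\Pi_j$ denote piecewise linear interpolation on $T_j$. Substituting \eqref{newz} and \eqref{newuu} into \eqref{delta} gives
\[
\Delta_j[D^\circ,\wt\xi\,]=\Delta_j[qD_{j-1},\xi]+\Xi_j+\Pi_jr_{j-1},\qquad
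\Xi_j:=2^{-j\beta}\sum_{k\in\mathcal K_j}W_{jk}D^\circ(t_{jk})\langle b_j(t_{jk}),\theta_{jk}\rangle .
\]
Hence $r_j=(\mathrm{Id}-\Pi_j)r_{j-1}+e_j$, where $e_j$ is the sum of
\begin{align*}
e_j^{(1)}&:=\Phi_j(\cdot,h_j)-\Phi_j(\cdot,h_{j-1})-D_{j-1}\Delta_j[q,\xi],\\
e_j^{(2)}&:=D_{j-1}\Delta_j[q,\xi]-\Delta_j[qD_{j-1},\xi],\\
e_j^{(3)}&:=G_j^\ins(\cdot,h_{j-1})-\Xi_j,\\
e_j^{(4)}&:=G_j^\out(\cdot,h_{j-1})-G_j^\out(\cdot,H)+G_j^{\rm rem}(\cdot,h_{j-1}).
\end{align*}
We show that each term has $\|\cdot\|_{(j)}$-norm at most $Cj^C2^{-j(\eta+\beta)}$.

With $\Delta:=\Delta_j[q,\xi]$, Taylor's formula gives
\[
e_j^{(1)}=\Delta^2\int_0^1(1-v)\,\partial_x^2\Phi_{j-1}(\cdot,h_{j-1}+v\Delta)\,dv+\Delta\int_0^1\partial_xG_j(\cdot,h_{j-1}+v\Delta)\,dv .
\]
By \eqref{regular} and \eqref{basic}, the two integrals have norms at most $C$ and $Cj^42^{-j\beta}$ respectively. The bound follows from \eqref{size}.

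For the other terms we use that both $u=h_{j-1}$ and $u=D_{j-1}$ satisfy
\begin{equation}\label{freeze}
|u(t)-u(s)|\le C2^{-j\eta}(1+2^j|t-s|),\qquad[u]_{(j)}\le C2^{-j\eta}.
\end{equation}
The function $e_j^{(2)}$ is obtained by multiplying each summand of $\Delta$ by $D_{j-1}-D_{j-1}(s)$, where $s$ is the grid point attached to that summand. So its bound follows from \eqref{freeze}, \eqref{near}, the decay in \eqref{theta} and the supports of the hat functions.

By \eqref{basic} and \eqref{freeze}, for $s\in[a,1]$ and $r=0,1,2$,
\begin{equation}\label{freeze2}
2^{-jr}\Big|\frac{d^r}{dt^r}W_{jk}\big(\Psi_{jk}(t,h_{j-1}(t))-\Psi_{jk}(t,h_{j-1}(s))\big)\Big|
\le Cj^42^{-j(\eta+\beta+\kappa)}\frac{1+2^j|t-s|}{(1+|2^jt-k|)^3}.
\end{equation}
To pass from $G_j^\ins(\cdot,h_{j-1})$ to $\Xi_j$, we first replace $h_{j-1}(t)$ by $h_{j-1}(t_{jk})$ in the $k$th summand. The error is controlled by \eqref{freeze2} and \eqref{near}. We then truncate the series \eqref{theta} at $m=j$, with error $O(4^{-j})$. Last, we multiply by $1-\Lambda_{ja}$. This error is also $O(4^{-j})$, because $|2^jt-k|\ge2^{\kappa j}-1$ on the support of $\Lambda_{ja}$. This proves the bound for $e_j^{(3)}$.

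For $e_j^{(4)}$ we apply \eqref{freeze2} with $s=a$, where $h_{j-1}(a)=H$. We use that $2^j|t-a|\le2^{\kappa j}+|2^jt-k|$ for $k\notin\mathcal K_j$ and $t\in[a,1]$. The term $G_j^{\rm rem}$ contributes $O(4^{-j})$.

Since $\beta>\eta$, we have shown that $\|e_j\|_{(j)}\le C4^{-j\eta}$. By \eqref{fit} this also holds for $e_N:=r_N$. The grids are nested, so $(\mathrm{Id}-\Pi_j)(\mathrm{Id}-\Pi_{j-1})=\mathrm{Id}-\Pi_j$, and thus
\[
r_j=e_j+\sum_{N\le i<j}(\mathrm{Id}-\Pi_j)e_i .
\]
The function $e_i$ is $C^2$ on each cell of $T_j$, whence $\|(\mathrm{Id}-\Pi_j)e_i\|_\infty\le4^{i-j}\|e_i\|_{(i)}$. As $\eta<1$, summation gives \eqref{rbound}.

\medskip\noindent\emph{Step 3: the law of $\wt\xi$.} At level $j$ we draw the variables in the order
\[
U_j,\qquad V_{i_j,j},\ \dots,\ V_{jj},\qquad(Z_{jk},W_{jk})_{k\in\mathcal K_j},\qquad U'_j .
\]
Given everything drawn earlier, the vectors \eqref{newz} are independent and exactly standard Gaussian, because $\wt\Sigma_{jj}=R_j^2\Sigma_{jj}+b_jb_j^\top$. In \eqref{newu}, \eqref{newv} and \eqref{newuu}, the newly drawn variables are shifted by a vector determined by earlier ones. The grid $T_i$ has $2^i+1$ points. So by \eqref{rinc}, \eqref{rbound} and the bound on $E_j$, the Euclidean norms of the shifts are at most $Cj^C$ times
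\[
\begin{array}{ll}
2^{j(1/2-\eta)}\quad\text{for }U_j,&\qquad2^{\kappa j/2}4^{-\kappa j}\quad\text{for }V_{i_j,j},\\[1ex]
2^{i(1/2-\eta)}\quad\text{for }V_{ij}\text{ with }i>i_j,&\qquad2^{j(1/2+\beta-2\eta)}\quad\text{for }U_j'.
\end{array}
\]
In view of $\eta>1/2$, $i_j\ge\kappa j$ and \eqref{beta}, their total at level $j$ decays exponentially in $j$. By Lemma \ref{tv}, the laws of $\wt\xi$ and $\xi$ are within $\epsilon$ for large $N$, uniformly in the value of $W^\out$ and in the starting pair.

\medskip
On $\mathcal E^\ins\cap\mathcal G$ we let $j\to\infty$ in \eqref{residual}. By \eqref{rbound},
\[
(\wt\B+F)(\cdot,h(\cdot))=X^\circ+\sum_{j>N}\Delta_j[D^\circ,\wt\xi\,]
\]
on $[a,1]$, with uniform convergence. The identity also holds on $[0,a]$, by \eqref{left} and because $F(\cdot,H)$ vanishes there. Its right side is the Borel function \eqref{target} evaluated at $\wt\xi$. Since $\PP(\mathcal E^\ins\cap\mathcal G)\ge1-2\epsilon$, the proposition follows.
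\end{proof}

\subsubsection{Conclusion}

Suppose that $P_{\pi_1}(A)=1$. By \eqref{fh} and the Cameron--Martin theorem, the law of $\wt\B+F$ is equivalent to that of $\B$. Moreover, $\xi$ is independent of $W$. Hence, for each of the countably many pairs of Lemma \ref{pairs}, the path $(\wt\B+F)(\cdot,h(\cdot))$ belongs to $A$ almost surely on $\mathcal G$. By Fubini's theorem this remains true conditionally on almost every value of $W^\out$, simultaneously for all these pairs.

For such a value in $\mathcal O$, choose a pair that fits it. Proposition \ref{absorb} in case 1 gives $Q(A)\ge1-4\epsilon$. The same proposition in case 0 then gives
\[
\PP\big(\mathcal G\cap\{\wt\B(\cdot,h(\cdot))\in A\}\ \big|\ W^\out\big)\ge1-7\epsilon .
\]
We integrate over $\mathcal O$ and use \eqref{fh} to obtain $P_{\pi_0}(A)\ge(p-2\epsilon)(1-7\epsilon)-\epsilon$. Since $\epsilon$ was arbitrary, running the argument with $\epsilon/2$ gives the required bound $p-9\epsilon$. \qed

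\subsection{Proof of Corollary \ref{threshold}}

By \eqref{overlap}, the part of $P_{\pi_0}$ that is absolutely continuous with respect to $P_{\pi_1}$ has mass at least $p-\epsilon$. Apply Theorem \ref{main} with $f_0\equiv H$ and $\min f_1=H'$, and put $A_n:=\{|\vartheta_n-H'|\le2\delta\}$. Under the hypothesis of (ii), dominated convergence gives $P_{\pi_1}(A_n)\to1$. Therefore
\begin{equation}\label{liminf}
\liminf_{n\to\infty}P_{\pi_0}(A_n)\ge p-\epsilon .
\end{equation}
The process $\partial_x\B(\cdot,H)$ is continuous, and its value at $1$ is a nondegenerate Gaussian variable. Hence $p\to1$ as $a\to1$, which proves (ii).

The sufficiency in (i) is Proposition \ref{easy}. If $\overline H>\eta$, choose $\eta<H'<H<\overline H$, $\delta<\min\{(H-H')/3,\overline H-H\}$ and $\epsilon<p$. A consistent estimator would satisfy both \eqref{liminf} and $P_{\pi_0}(A_n)\to0$, which is impossible. \qed

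\subsection{Proof of Theorem \ref{two}}

Let $J$ contain the range of $h$. For every $t$, all points of $I_{l(t)}/n$ lie within $2M/n$ of $t$. It therefore suffices to show that almost surely, for large $n$ and all $l$,
\begin{equation}\label{sandwich}
(\ln n)^{-5}\,n^{-\max_{i\in I_l}h(i/n)}\le\rho_l\le(\ln n)^5\,n^{-\min_{i\in I_l}h(i/n)} .
\end{equation}

Let $\B^1$ and $\B^2$ be the fields generating $X$ and $Y$. Almost surely, both satisfy the bounds of $\mathcal E_K$ for some $K$. By Bernstein's theorem, a function which is holomorphic and bounded by $1$ on a fixed neighbourhood of $J$ is approximated on $J$ within $Ce^{-d/C}$ by a polynomial of degree $d$. Hence, for large $n$ and after an affine change of parameter, each curve
\[
x\mapsto\big(\B^1(lM/n,x),\B^2(lM/n,x)\big),\qquad x\in J,
\]
is within $1/n$ of an element of $\mathcal C_n$. By \eqref{modulus}, for $i\in I_l$ the point $(X_{i/n},Y_{i/n})$ lies within $C(M/n)^{h(i/n)}\sqrt{\ln n}$ of this curve. This proves the upper bound in \eqref{sandwich}.

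For the lower bound, fix $\gamma=(\gamma_1,\gamma_2)\in\mathcal C_n$. Cut $[-1,1]$ at the zeros of those of the polynomials $\gamma_1'$, $\gamma_2'$, $\gamma_1'\pm\gamma_2'$ that do not vanish identically. This gives at most $4d$ arcs, each contained in the graph of a $1$-Lipschitz function over one of the axes. A point within distance $r$ of such a graph is within $2r$ of it in the direction of the other axis. So for a standard Gaussian vector $\zeta\in\R^2$ and any $z\in\R^2$,
\[
\PP\big(\operatorname{dist}(z+\sigma_l\zeta,\gamma([-1,1]))\le r\big)\le4d\,\frac{4r}{\sigma_l\sqrt{2\pi}}\le\frac12\qquad\text{for }r:=\frac{\sigma_l}{14d}.
\]
Apply \eqref{split} to both paths. It follows that all $M$ points of the block lie within $r$ of the curve with probability at most $2^{-M}$.

The set $\mathcal C_n$ is a ball of radius $n$ in a normed space of dimension $2d+2$. It has an $n^{-2}$-net of cardinality at most $(3n^3)^{2d+2}$. Since $n^{-2}\le r/2$ for large $n$, we conclude that
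\[
\PP\Big(\rho_l<\frac{\sigma_l}{28d}\text{ for some }l\Big)\le n\,(3n^3)^{2d+2}\,2^{-M}.
\]
This is summable in $n$, because $M\ge(\ln n)^4$ while $d\ln n=O((\ln n)^3)$. The Borel--Cantelli lemma gives the lower bound in \eqref{sandwich}. \qed

\begin{small}
\begin{thebibliography}{WBCL08}

\bibitem[AT05]{AT} A. Ayache and M. S. Taqqu. Multifractional processes with random exponent. \emph{Publ. Mat.} 49 (2005), 459--486.

\bibitem[Aya13]{Ay} A. Ayache. Continuous Gaussian multifractional processes with random pointwise H\"older regularity. \emph{J. Theoret. Probab.} 26 (2013), 72--93.

\bibitem[Bal15]{Ba} P. Balan\c{c}a. Some sample path properties of multifractional Brownian motion. \emph{Stochastic Process. Appl.} 125 (2015), 3823--3850.

\bibitem[BCI98]{BCI} A. Benassi, S. Cohen and J. Istas. Identifying the multifractional function of a Gaussian process. \emph{Statist. Probab. Lett.} 39 (1998), 337--345.

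\bibitem[BJR97]{BJR} A. Benassi, S. Jaffard and D. Roux. Elliptic Gaussian random processes. \emph{Rev. Mat. Iberoamericana} 13 (1997), 19--90.

\bibitem[Bog98]{Bo} V. I. Bogachev. \emph{Gaussian Measures}. American Mathematical Society, 1998.

\bibitem[BS13]{BS} J.-M. Bardet and D. Surgailis. Nonparametric estimation of the local Hurst function of multifractional Gaussian processes. \emph{Stochastic Process. Appl.} 123 (2013), 1004--1045.

\bibitem[Coe05]{Co} J.-F. Coeurjolly. Identification of multifractional Brownian motion. \emph{Bernoulli} 11 (2005), 987--1008.

\bibitem[DSV17]{DSV} S. Dipierro, O. Savin and E. Valdinoci. All functions are locally $s$-harmonic up to a small error. \emph{J. Eur. Math. Soc.} 19 (2017), 957--966.

\bibitem[Her06]{He} E. Herbin. From $N$ parameter fractional Brownian motions to $N$ parameter multifractional Brownian motions. \emph{Rocky Mountain J. Math.} 36 (2006), 1249--1284.

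\bibitem[LP17]{LP} J. Lebovits and M. Podolskij. Estimation of the global regularity of a multifractional Brownian motion. \emph{Electron. J. Stat.} 11 (2017), 78--98. arXiv:1607.02391.

\bibitem[MM90]{MM} M.-P. Malliavin and P. Malliavin. Integration on loop groups I. Quasi invariant measures. \emph{J. Funct. Anal.} 93 (1990), 207--237.

\bibitem[MW25]{MW} F. Mies and B. Wilkens. Rough Hurst function estimation. arXiv:2511.10103, 2025.

\bibitem[PLV95]{PL} R. F. Peltier and J. L\'evy V\'ehel. Multifractional Brownian motion: definition and preliminary results. INRIA Research Report 2645, 1995.

\bibitem[SH20]{SH} J. Shen and T. Hsing. Hurst function estimation. \emph{Ann. Statist.} 48 (2020), 838--862.

\bibitem[WBCL08]{WBCL} L. Wang, L. D. Brown, T. T. Cai and M. Levine. Effect of mean on variance function estimation in nonparametric regression. \emph{Ann. Statist.} 36 (2008), 646--664.

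\end{thebibliography}
\end{small}

\end{document}
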